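# Dynamic Pricing with Parametric Demand in an Evolving Marketplace: Generic Trends Push Regret below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm posts one price, chosen from an interval, on $M\ge2$ local markets for $T$ periods. Each market has a fixed unknown demand curve from a known analytic, identifiable $d$-parameter family with strongly concave revenue. The market sizes are unknown and evolve. As their mix shifts, the optimal price moves, which could teach the firm the curves at no cost. However, a response to price can be mistaken for a change in size.

We determine the net effect. Suppose that sizes are continuous and piecewise linear, with bounded slopes and a known bound $J$ on the number of change-points. Under a nondegeneracy condition that almost every linear trend satisfies, the minimax regret is, up to logarithmic factors,
$$\min\Big\{\sqrt T,\ \big(T^{2d+2}(J+1)^{2d+3}\big)^{1/(4d+5)}\Big\}.$$
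For linear demand this is $\min\{\sqrt T,\,T^{4/9}(J+1)^{5/9}\}$. A $\sqrt T$ lower bound returns if a demand curve may jump once. Our upper bound comes from an algorithm that accepts any known class of size paths. Its regret on each instance is controlled by the complexity of the class and by an *imitation modulus*, which also yields an instance-wise lower bound.

*Key words:* revenue management, dynamic pricing, demand learning, change-points, free exploration, minimax regret

## 1. Introduction

A product seldom grows at the same pace everywhere. A phone may be maturing in a wealthy region while it is taking off in a price-sensitive one. If the seller charges one price in both, the best price drifts even though no customer's willingness-to-pay changes. Chen, Wen and Xie (CWX below) model this situation, and their Example 1 exhibits the drift. They regard market evolution as an obstacle, and conclude that smooth changes of trend cost more than abrupt ones.

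The drift may instead be an asset. In a static market, regret of order $\sqrt T$ arises because a firm that stays at the optimal price never sees the slope of demand. A firm that follows a moving optimal price sees many prices and sacrifices nothing. The difficulty is that price and time now move together. A wrong demand curve, paired with a wrong trend, can reproduce the observed sales almost exactly, and every unknown change-point makes this easier.

We therefore ask how much an unknown evolution can teach the firm, and how many change-points it takes to erase that benefit. We keep the demand structure of CWX, in which a sale probability is a market size times a purchase probability. We replace their finite price menu by an interval, and their unrestricted purchase probabilities by a parametric family.

### 1.1. Our Contributions

Results 1–4 assume an analytic, identifiable $d$-parameter family with strongly concave revenue (Assumption 1).

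1. We find the minimax regret jointly in $T$ and $J$, up to logarithms, for fixed curves and continuous piecewise-linear sizes that are *revealing* in the sense of Definition 2 (Corollary 1). The firm needs only an upper bound $J$ on the number of change-points. The rate stays below $\sqrt T$ until $J$ reaches $T^{1/(4d+6)}$.

2. We show that this case is typical. For $M\ge2$, almost every linear trend is revealing. For $M=2$, every trend with interior parameters that moves the optimal price at all gives a regret exponent below $1/2$ (Proposition 1 and Corollary 1).

3. We propose the *Disagreement-Paced Testing (DPT)* algorithm, for fixed curves and an arbitrary known class of size paths. We bound its regret on each instance by an imitation modulus, up to a factor $\log T$ and an additive complexity term (Theorem 2). The same modulus is a two-point lower bound for any firm that sees a suitably thinned sales record (Theorem 1 Part 1).

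4. We show that, near almost every trend, the possibility of one abrupt change in a demand curve forces regret of order $\sqrt T$ (Theorem 1 Part 3). In this model, a bounded number of smooth changes is thus generically cheaper than one abrupt change.

In §2 we present the model, and in §3 the lower bounds. The algorithm is described in §4 and analyzed in §5. Examples appear in §6, where we also explain why the $T^{2/3}$ lower bound stated by CWX cannot hold. We conclude in §7.

### 1.2. Literature Review

**Pricing with demand learning.** The $\sqrt T$ rate for parametric demand is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Faster rates are known under extra information: well-separated curves, known demand at an incumbent price (see also Qiang and Bayati 2016), or offline data (Bu et al. 2022). The idea that optimal decisions can supply their own exploration appears in den Boer and Zwart (2015), where inventory disperses prices, and in Bastani et al. (2021), where random covariates diversify actions. Our source of variation is slow and unobserved, and it is confounded with the price effect.

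**Changing environments.** Besbes and Zeevi (2011) prove a $\sqrt T$ bound for one abrupt change. Den Boer (2015) tracks an evolving market with known price sensitivity. Keskin and Zeevi (2017) treat variation budgets. Jiang and Zhao (2026) obtain adaptive optimal rates for both switching and drifting generalized linear demand. Manegueu et al. (2021) cover finitely many arms with piecewise-polynomial means. The worst-case rates in the last three papers are of order $\sqrt T$ or larger.

The work closest to ours is CWX, whose upper bounds are also of order at least $\sqrt T$. They detect each change and restart, which requires separated changes of a minimum size. We need neither condition and never restart. On the other hand, we need parametric curves and a bound on $J$, and our upper bounds exclude changes in the curves.

**Statistical tools.** Two-point moduli go back to Donoho and Liu (1991), and Chatterjee et al. (2016) use them as instance-wise benchmarks in optimization. Our lower bound uses moment matching as in Cai and Low (2011). It also uses the fact that sparse contamination can hide a Gaussian location shift (Cai and Jin 2010, Kotekal and Gao 2024). Our algorithm uses exponential weights and the familiar averaging argument behind randomized halving.

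## 2. Model

In period $t\in\{1,\dots,T\}$ the firm posts a price $p_t\in\mathcal P=[\underline p,\bar p]$, with $\underline p>0$, on all $M$ markets. Market $m$ has a *size* $S_t^m$ and a *taste* $\theta^m\in\Theta$. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The vector $S_t$ lies in $\mathcal X=[\underline s,\bar s]^M$, where $0<\underline s<\bar s<1$. Given the past and $p_t$, the sales $X_t^m$ are independent Bernoulli variables with means
$$\lambda_t^m(p_t)=S_t^m f(p_t;\theta^m).$$
We write $|\cdot|$ for the Euclidean norm and $\nabla$ for the gradient in the taste.

**Assumption 1.** The known function $f:\mathcal P\times\Theta\to(0,1]$ extends analytically to a neighborhood of its domain. Moreover:

(a) The revenue $r(p;\vartheta)=pf(p;\vartheta)$ has $\partial_p^2r<0$. Its maximizer $p^\circ(\vartheta)$ is interior to $\mathcal P$ and is not constant in $\vartheta$.

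(b) There are distinct test prices $\rho_0,\dots,\rho_K$ for which the ratios $\phi_i(\vartheta)=f(\rho_i;\vartheta)/f(\rho_0;\vartheta)$, $1\le i\le K$, satisfy $|\phi(\vartheta)-\phi(\vartheta')|\ge c|\vartheta-\vartheta'|$ with $c>0$.

Part (b) says that the taste is identified by the shape of the curve, whatever its scale. One example is $f=1-\vartheta p$ with $\Theta=[1,3/2]$ and $\mathcal P=[1/4,3/5]$. Another, for any $d$, is $f=\exp(-\sum_{i=1}^d\vartheta_ip^i)$ with $\vartheta$ near $(1,0,\dots,0)$ and $\mathcal P=[1/2,3/2]$.

**Market environment evolution processes.** An *instance* is a pair $\omega=(S,\theta)\in\Omega=\mathcal S\times\Theta^M$, where $\mathcal S\subset\mathcal X^T$ is a class of size paths. Our main class is $\mathcal S_J$. It consists of the paths $S_t=S(t/T)$, where $S:[0,1]\to\mathcal X$ is continuous and is affine, with slope of norm at most $\bar b$, on each of at most $J+1$ intervals.

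The kinks of $S$ are the *first-order change-points* of CWX. At a *zeroth-order change-point*, sizes or tastes jump. We allow such points only where we say so.

**The firm's information structure.** The firm knows $T$, $f$ and $\Omega$, observes each market's sales, and may randomize. It does not observe sizes.

**Regret.** Let $p^*(x,\theta)$ maximize $\sum_mx^mr(p;\theta^m)$, and let $p_t^\omega=p^*(S_t,\theta)$. With $g_t(p)=p\sum_m\lambda_t^m(p)$, the regret of a policy $\pi$ is
$$\mathrm{Regret}^\pi(\omega)=\mathsf E\sum_{t=1}^T\big(g_t(p_t^\omega)-g_t(p_t)\big).$$

Throughout, $T$ is sufficiently large. Positive constants $c,C$ may change from line to line. They depend on the model primitives and, where these appear, on $k$, $\nu$ and a fixed trend $\xi$. They never depend on $T$, $J$ or $\mathcal S$.

**Imitation.** For a rival instance $\omega'=(S',\eta)$, let $\Delta_t(p)\in\mathbb R^M$ be the difference between the mean sales of $\omega$ and $\omega'$ at price $p$.

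**Lemma 1.** *For any sizes in $\mathcal X$, any tastes, and any $p,p'\in\mathcal P$:*

1. $c(p-p_t^\omega)^2\le g_t(p_t^\omega)-g_t(p)\le C(p-p_t^\omega)^2$.
2. $|\Delta_t(p)|\le C\big(|\Delta_t(p')|+|\theta-\eta|\,|p-p'|\big)$.
3. $|p_t^\omega-p_t^{\omega'}|\le C\big(|\Delta_t(p)|+|\theta-\eta|\big)$.

Define
$$I_n=\sum_{t\le n}|\Delta_t(p_t^\omega)|^2,\qquad L_n=\sum_{t\le n}(p_t^\omega-p_t^{\omega'})^2.\tag{1}$$
Here $I_n$ is the evidence against the rival that optimal pricing gathers for free, and $L_n$ is the cost of believing the rival. Refuting it by experiments costs about $|\theta-\eta|^{-2}$.

**Definition 1.** For $z\ge1$, the *imitation modulus* of $\omega$ is
$$\mathcal M(\omega;z)=\sup\Big\{\min\{L_n,|\theta-\eta|^{-2}\}:\ \omega'\in\Omega,\ n\le T,\ I_n\le z\Big\},$$
with the convention $0^{-2}=\infty$.

**Revealing evolutions.** A *state* $\xi=(x,b,\theta)$ consists of sizes $x\in\mathcal X$, a velocity with $|b|\le\bar b$, and tastes $\theta\in\Theta^M$. Put $p_\xi(s)=p^*(x+sb,\theta)$. A rival with tastes $\eta$ reproduces the sales along this price path exactly when its sizes are
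$$S^{\dagger,m}(s)=(x^m+sb^m)\,\frac{f(p_\xi(s);\theta^m)}{f(p_\xi(s);\eta^m)}.\tag{2}$$
Let $q_\xi^m(s)=(x^m+sb^m)\nabla\log f(p_\xi(s);\theta^m)$. For each fixed $i\ge0$, Taylor's theorem in $\eta^m$ gives
$$\partial_s^i\big[S^{\dagger,m}(s)-x^m-sb^m\big]=-(\eta^m-\theta^m)\cdot\partial_s^iq_\xi^m(s)+O(|\eta^m-\theta^m|^2).\tag{3}$$
By compactness, this is uniform over states and over $s$ with $x+sb\in\mathcal X$. The rival is exposed when (2) forces its sizes to bend. For $k\ge2$ we measure the bending by
$$\nu_k(\xi)=\min_m\ \min_{|v|=1}\ \max_{2\le i\le k}|v\cdot\partial_s^iq_\xi^m(0)|.$$
This quantity is continuous in $\xi$ and is unchanged when $b$ is replaced by $-b$.

**Definition 2.**

1. For $\nu\in(0,1)$, a piecewise-linear instance is *$(k,\nu)$-revealing* if $\nu_k(S(s),\dot S(s),\theta)\ge\nu$ at every $s\in(0,\nu)$ that is not a change-point. Such instances in $\mathcal S_J\times\Theta^M$ form the set $\Omega_J(k,\nu)$.
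2. A state is *interior* if $x$, $b$ and $\theta$ are interior to their ranges. It is a *trend* if $x+b$ is also interior to $\mathcal X$. A trend defines the instance $\omega_\xi$ with $S(s)=x+sb$.
3. An interior state is *regular* if $\nu_{d+1}(\xi)>0$, $\dot p_\xi(0)\ne0$, and the matrix $[\partial_p^i\nabla\log f(p_\xi(0);\theta^1)]_{i=1}^d$ is invertible.

**Proposition 1.**

1. *If $M\ge2$, the regular states form an open set of full Lebesgue measure among the interior states.*
2. *If $M=2$, every interior state with nonconstant $p_\xi$ has $\nu_k(\xi)>0$ for some finite $k$.*

## 3. Lower Bounds on Regret

Define the rate
$$\mathcal R_k(T,J)=\min\Big\{\sqrt T,\ \big(T^{2k}(J+1)^{2k+1}\big)^{1/(4k+1)}\Big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *Let $z\ge1$, and suppose each period's sales are shown to the firm independently with probability $1/z$. For every class $\mathcal S$ and every $\omega\in\Omega$, there is $\omega'\in\Omega$ such that every policy has regret at least $c\,\mathcal M(\omega;z)$ on $\omega$ or on $\omega'$.*

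2. *Let $\xi$ be a regular trend and let $\nu$ be small enough. For every $J\ge0$, every policy has regret at least $c\,\mathcal R_{d+1}(T,J)/\log T$ on some instance in $\Omega_J(d+1,\nu)$. The sizes and tastes of this instance are uniformly within $o(1)$ of those of $\omega_\xi$.*

3. *Let $\xi$ be a trend with $\partial_p\nabla\log f(p_\xi(0);\theta^1)\ne0$, as holds for every regular trend.*

   *(a) Every policy has regret at least $c\sqrt T$ on $\omega_\xi$ or on an instance that departs from it at one zeroth-order change-point.*

   *(b) If $p_\xi$ is constant, every policy has regret at least $c\sqrt T$ on a trend within $O(T^{-1/4})$ of $\xi$.*

The case $z=1$ of Part 1 is the ordinary model. Part 3 adapts arguments of Besbes and Zeevi (2011) and Broder and Rusmevichientong (2012).

We outline Part 2. In $n$ periods the optimal price travels a distance of order $n/T$. A suitably chosen rival, with taste error $\epsilon$, can match the sales to within $\epsilon(n/T)^{d+1}$. The choice $\epsilon=n^{-1/4}$ makes believing it and refuting it equally costly, at $\sqrt n$. The free evidence stays bounded up to $n=T^{(4d+4)/(4d+5)}$, which gives the case $J=0$.

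Change-points help the rival in two ways. First, the market can zigzag, so that the price retraces a short path. Second, the remaining mismatch can be hidden by sparse random kinks, placed at many scales under both hypotheses. The second device is what gives the sharp power of $J$.

## 4. Disagreement-Paced Testing (DPT) Algorithm

### 4.1. The DPT Algorithm

The algorithm pursues two objectives. It should collect the evidence that lies along the optimal price path, although it does not know that path. It should also pay for experiments only while that evidence is insufficient. One rule serves both: keep the number of experiments level with the accumulated disagreement among the plausible tastes.

Call $\kappa\ge\log T$ a *complexity* of $\mathcal S$ if some $\hat{\mathcal S}\subset\mathcal S$ with at most $e^\kappa$ elements satisfies
$$\min_{S'\in\hat{\mathcal S}}\sum_t|S_t-S_t'|^2\le\kappa\qquad\text{for all }S\in\mathcal S.$$
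Let $\hat\Theta\subset\Theta^M$ be a $1/T$-net with $\log|\hat\Theta|\le C\log T$. Each period is either a *test period* or an *earning period*, and $B_t$ counts the tests before period $t$.

**Disagreement-Paced Testing (DPT) Algorithm**

1. ***(Initialize)*** Set $\mathcal H_0=\hat\Theta$. Choose a sufficiently large constant $\beta$, depending only on the primitives.

2. In each period $t$:

   (a) Obtain the surviving tastes $\mathcal H_t\subset\mathcal H_{t-1}$ from Sub-algorithm 1. If none survives, post $\underline p$ from then on.

   (b) Obtain a recommended price $y_t(\eta)$ for each $\eta\in\hat\Theta$ from Sub-algorithm 2. Compute
   $$D_t=\max_{\eta\in\mathcal H_t}\ \sum_{\text{earning }j<t}(p_j-y_j(\eta))^2.$$

   (c) ***(Test)*** If $B_t<D_t$, draw $p_t$ uniformly from $\{\rho_0,\dots,\rho_K\}$.

   (d) ***(Earn)*** Otherwise, post the average of $y_t(\eta)$ over $\eta\in\mathcal H_t$.

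### 4.2. Sub-algorithm 1: Elimination

Define
$$Z_t^{m,i}(\eta)=\sum_{\text{test }j<t}X_j^m\big(\mathbf 1\{p_j=\rho_i\}-\phi_i(\eta^m)\mathbf 1\{p_j=\rho_0\}\big),$$
$$\mathrm{SSE}_t(S',\eta)=\sum_{j<t}\sum_m\big(X_j^m-S_j'^mf(p_j;\eta^m)\big)^2.$$
A taste $\eta\in\mathcal H_{t-1}$ is kept in $\mathcal H_t$ if and only if both of the following hold:
$$\max_{m,i}|Z_t^{m,i}(\eta)|\le\beta\sqrt{B_t\log T},\tag{4}$$
$$\min_{S'\in\hat{\mathcal S}}\mathrm{SSE}_t(S',\eta)\le\min_{\hat{\mathcal S}\times\hat\Theta}\mathrm{SSE}_t+\beta\kappa.\tag{5}$$
Test (4) uses paid evidence, and randomization makes it valid for any size path. Test (5) also uses the free evidence.

### 4.3. Sub-algorithm 2: Size Forecasting

For each $\eta$, let $\hat S_t(\eta)$ be the average of $S_t'$ over $S'\in\hat{\mathcal S}$, with weights proportional to $\exp(-\mathrm{SSE}_t(S',\eta)/(2M))$. Recommend the price $y_t(\eta)=p^*(\hat S_t(\eta),\eta)$.

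## 5. Performance of the DPT Algorithm

### 5.1. Main Results

**Theorem 2.** *Under Assumption 1, for every class $\mathcal S$ with complexity $\kappa$ and every $\omega\in\Omega$,*
$$\mathrm{Regret}^{\mathrm{DPT}}(\omega)\le C\big(\mathcal M(\omega;C\kappa)+\kappa\big)\log T.$$

Theorem 1 Part 1 gives this bound an instance-wise meaning. Consider a firm that is told the truth is $\omega$ or its hardest rival, but sees only a $1/(C\kappa)$ fraction of the sales. Up to the factor $\log T$ and the additive $\kappa$, DPT loses no more on $\omega$ than that firm must lose on one of the two.

**Theorem 3.** *Under Assumption 1, run DPT with $\mathcal S=\mathcal S_J$ and $\kappa=C\min\{(J+1)\log T,\,T^{1/3}\}$. Its regret is at most $C\sqrt T\log T$ on every instance in $\mathcal S_J\times\Theta^M$. Moreover, for every $k\ge2$ and $\nu\in(0,1)$,*
$$\mathrm{Regret}^{\mathrm{DPT}}(\omega)\le C\,\mathcal R_k(T,J)\log^2T\qquad\text{for all }\omega\in\Omega_J(k,\nu).$$

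The algorithm uses neither $k$ nor $\nu$.

**Corollary 1.** *Suppose Assumption 1 holds and $M\ge2$.*

1. *For every small enough $\nu$ and all $J\ge0$,*
$$\frac{c\,\mathcal R_{d+1}(T,J)}{\log T}\le\inf_\pi\sup_{\omega\in\Omega_J(d+1,\nu)}\mathrm{Regret}^\pi(\omega)\le C\,\mathcal R_{d+1}(T,J)\log^2T.$$

2. *Fix the tastes and a continuous piecewise-linear profile $S(\cdot)$ with finitely many change-points and slopes bounded by $\bar b$. Run DPT with $J=\lceil\log T\rceil$.*

   *(a) If the initial state is regular, as almost every one is, the regret is $O(T^{(2d+2)/(4d+5)}\log^3T)$.*

   *(b) If $M=2$, the initial state is interior, and the optimal price is not constant before the first change-point, the regret is $O(T^{1/2-\delta})$ for some $\delta>0$.*

### 5.2. Performance Analysis

Let $\theta^\circ\in\hat\Theta$ be nearest to $\theta$, and let $Q_n=\sum_{t<n}(p_t-p_t^\omega)^2$. The proofs are in Appendix C.

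**Step 1: Describe the survivors.** Each surviving taste, with a suitable size path, fits the demand at the prices actually posted.

**Lemma 2.** *On an event $\mathcal G$ of probability at least $1-2/T$, the following hold for all $n\le T$. First, $\theta^\circ\in\mathcal H_n$. Second, every $\eta\in\mathcal H_n$ satisfies*
$$B_n|\eta-\theta|^2\le C_1\log T,\tag{6}$$
*and there is $S'\in\hat{\mathcal S}$ for which $\omega'=(S',\eta)$ satisfies*
$$\sum_{t<n}|\Delta_t(p_t)|^2\le C\kappa,\qquad\sum_{t<n}(y_t(\eta)-p_t^{\omega'})^2\le C\kappa.\tag{7}$$

**Step 2: Transfer the fit to the optimal price path.** By Lemma 1 Part 2, the transfer costs $|\eta-\theta|^2Q_n$. The pacing rule keeps this product small, because pricing errors trigger tests, which shrink $|\eta-\theta|$.

**Lemma 3.** *On $\mathcal G$, we have $Q_n\le C(B_n+\kappa)$ for all $n\le T+1$. Each rival in Lemma 2 has $I_{n-1}\le C_2\kappa$.*

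**Step 3: Count the tests.** Every survivor now enters the supremum in Definition 1. After enough tests, all survivors therefore recommend good prices, and testing stops.

**Lemma 4.** *On $\mathcal G$, we have $B_{T+1}\le C(\mathcal M(\omega;C_2\kappa)+\kappa)\log T$.*

**Step 4: Evaluate the modulus.**

**Lemma 5.**

1. *For every class and every instance, $\mathcal M(\omega;z)\le C(z+\sqrt T)$.*
2. *If $\mathcal S=\mathcal S_J$ and $\omega\in\Omega_J(k,\nu)$, then*
$$\mathcal M(\omega;z)\le C\Big(z+J+\big[z(J+1)^{2k}T^{2k}\big]^{1/(4k+1)}\Big).$$

## 6. Examples

### 6.1. Benchmark Example

Take $M=2$ and the linear family following Assumption 1. Superscripts on $x$, $b$ and $\theta$ index the markets. Direct differentiation gives
$$\partial_s^2q_\xi^1(0)=-\frac{4(2\theta^2-\theta^1)(\theta^2-\theta^1)\,(b^1x^2-b^2x^1)^2}{\big(\theta^1x^1+(2\theta^2-\theta^1)x^2\big)^3},$$
and symmetrically for market 2. Hence a trend is regular exactly when the tastes differ and the market mix changes, that is, when the optimal price moves.

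Near such a trend, with no change-point, the minimax regret is $T^{4/9}$ up to logarithms. Near any other trend it is $\sqrt T$ up to logarithms. Over revealing instances with $J$ first-order changes it grows as $T^{4/9}(J+1)^{5/9}$, and reaches $\sqrt T$ when $J$ is of order $T^{1/10}$.

### 6.2. Impact of an Unknown Number of Change-Points

No single policy can attain the rates of Corollary 1 Part 1 for all $J$ at once.

**Proposition 2.** *Under Assumption 1, suppose a policy has regret at most $R$ on a regular trend, where $C\le R\le c\sqrt T$. Then it has regret at least $cT/R$ on some instance in $\Omega_T(d+1,\nu)$, for every small enough $\nu$.*

### 6.3. Comparison with Finite Menus

Theorem 1 Part 2 of CWX states a lower bound of order $K^{1/3}T^{2/3}$ for a menu of $K$ prices, using instances with one first-order change. This cannot hold for fixed $K$ and large $T$.

Between change-points the $K$ revenues are affine in time, so an optimal price sequence has at most $K(J+1)$ constant stretches. Against sequences with at most $H$ stretches, the algorithm Exp3.S has regret $O(\sqrt{KHT\log(KT)})$ (Auer et al. 2002). This gives regret $O(K\sqrt{(J+1)T\log(KT)})$; see also Manegueu et al. (2021).

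The proof in CWX bounds the divergence over a subset of periods only, although decisions in those periods depend on all earlier data. None of our results relies on their theorems.

## 7. Concluding Remarks

For the parametric families considered here, a generic shift in the market mix lowers the order of regret, even though the firm does not know the shift. First-order changes erode this gain by letting a wrong demand curve pass for the right one, and about $T^{1/(4d+6)}$ of them remove it. One possible jump in a curve also removes it.

The gain is asymptotic and shrinks as $d$ grows. We have not optimized the logarithmic factors, the dependence of the constants on $M$ and $d$, or the running time.

## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. *Management Science* 67(3).

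Besbes O, Zeevi A (2011) On the minimax complexity of pricing in a changing environment. *Operations Research* 59(1).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Science* 68(12).

Cai TT, Jin J (2010) Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38(1).

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Chatterjee S, Duchi J, Lafferty J, Zhu Y (2016) Local minimax complexity of stochastic convex optimization. *Advances in Neural Information Processing Systems*.

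Chen Y, Wen Z, Xie Y. Dynamic pricing in an evolving and unknown marketplace. Working paper.

den Boer AV (2015) Tracking the market: Dynamic pricing and learning in a changing environment. *European Journal of Operational Research* 247(3).

den Boer AV, Zwart B (2015) Dynamic pricing and learning with finite inventories. *Operations Research* 63(4).

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Annals of Statistics* 19(2).

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research* 42(2).

Kotekal S, Gao C (2024) Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

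Manegueu AG, Carpentier A, Yu Y (2021) Generalized non-stationary bandits. arXiv:2102.00725.

Qiang S, Bayati M (2016) Dynamic pricing with demand covariates. arXiv:1604.07463.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

## Appendix A: Proofs for §2

**Proof of Lemma 1.** By Assumption 1(a) and compactness, $-C\le g_t''\le-c$ and the maximizer is interior. This gives Part 1. By the implicit function theorem, $p^*$ is analytic, and hence Lipschitz on $\mathcal X\times\Theta^M$.

Put $\varrho(p)=f(p;\theta^m)/f(p;\eta^m)$. Then $|\varrho-1|+|\varrho'|\le C|\theta-\eta|$ and
$$\Delta_t^m(p)=f(p;\eta^m)\big(S_t^m\varrho(p)-S_t'^m\big).$$
Since $c\le f\le1$, this gives Part 2. It also gives $|S_t-S_t'|\le C(|\Delta_t(p)|+|\theta-\eta|)$, and Part 3 follows. Q.E.D.

**Proof of Proposition 1.** We first note that
$$v\cdot\nabla\log f(\cdot\,;\vartheta)\text{ is nonconstant for all interior }\vartheta\text{ and all }v\ne0.\tag{8}$$
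Otherwise $\phi$ would have zero derivative in the direction $v$, contradicting Assumption 1(b).

Fix $m$, and write $A(s)=x^m+sb^m$ and $\Sigma(s)=\sum_{j\ne m}(x^j+sb^j)$. Call an interior state *two-type* if the other markets share a taste $\vartheta$ with $p^\circ(\vartheta)\ne p^\circ(\theta^m)$, and $\Sigma/A$ is nonconstant. Such states exist by Assumption 1(a).

Consider a two-type state, and put $r_1=r(\cdot\,;\theta^m)$ and $r_2=r(\cdot\,;\vartheta)$. Since $r_1'$ and $r_2'$ have no common zero, the first-order condition reads
$$\Sigma(s)/A(s)=-r_1'(p_\xi(s))/r_2'(p_\xi(s)).$$
A nonconstant ratio of affine functions has nonzero derivative, so $\dot p_\xi\ne0$.

We claim that $v\cdot q_\xi^m$ is not affine for any $v\ne0$. Otherwise it equals $a_0A+a_1\Sigma$, because $A$ and $\Sigma$ span the affine functions. Dividing by $A$ gives
$$r_2'(p)\big(v\cdot\nabla\log f(p;\theta^m)-a_0\big)=-a_1r_1'(p)$$
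on an interval of prices, and hence on all of $\mathcal P$ by analyticity. At $p=p^\circ(\vartheta)$ this yields $a_1=0$. Then $v\cdot\nabla\log f(\cdot\,;\theta^m)$ is constant, contradicting (8).

For Part 2, a state with $M=2$ and nonconstant $p_\xi$ is two-type for both $m$. By the claim and analyticity, the vectors $\partial_s^iq_\xi^m(0)$ with $i\ge2$ span $\mathbb R^d$. Finitely many of them suffice.

For Part 1, recall that linearly independent analytic functions have a Wronskian with isolated zeros. At a two-type state, the claim makes the components of $\partial_s^2q_\xi^m$ independent. So $\det[\partial_s^iq^m(0)]_{i=2}^{d+1}$ is nonzero at the state $(x+sb,b,\theta)$ for small $s\ne0$. By (8), the components of $\partial_p\nabla\log f(\cdot\,;\theta^1)$ are independent. As $p_\xi$ sweeps an interval, the determinant of the matrix in Definition 2 Part 3 is also nonzero at such states.

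These $M+1$ determinants and $\dot p_\xi(0)$ are analytic on the connected set of interior states, and none vanishes identically. Their zero sets are therefore closed and of measure zero. Q.E.D.

## Appendix B: Proofs for §3 and §6

**Lemma 6.** *Let $\omega$ and $\omega'$ agree before a block of consecutive periods, and have tastes $\theta$ and $\eta$ on the block. Let $I$ and $L$ be the sums in (1) over the block, and let $Q=\sum(p_t-p_t^\omega)^2$ over the block. If sales are shown with probability $1/z$, then*
$$\mathrm{Regret}^\pi(\omega)+\mathrm{Regret}^\pi(\omega')\ge cL\exp\big(-C(I+|\theta-\eta|^2\,\mathsf E_\omega Q)/z\big).$$

**Proof of Lemma 6.** Sale probabilities are bounded away from 0 and 1. By the chain rule and Lemma 1 Part 2, the Kullback–Leibler divergence between the histories up to the end of the block satisfies
$$\mathrm{KL}\le\frac Cz\,\mathsf E_\omega\sum|\Delta_t(p_t)|^2\le\frac Cz\big(I+|\theta-\eta|^2\,\mathsf E_\omega Q\big).\tag{9}$$
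If $Q<L/4$, then $\sum(p_t-p_t^{\omega'})^2\ge L/4$. The Bretagnolle–Huber inequality (Tsybakov 2009, Chapter 2) gives
$$\mathbb P_\omega(Q\ge L/4)+\mathbb P_{\omega'}(Q<L/4)\ge\tfrac12e^{-\mathrm{KL}}.$$
Now apply Lemma 1 Part 1. Q.E.D.

**Lemma 7.** *Let $\xi$ be a trend, and let $v$ satisfy $\gamma_0=v\cdot\partial_p\nabla\log f(p_\xi(0);\theta^1)\ne0$. Let $\eta^1=\theta^1+\epsilon v+O(\epsilon^2)$, and $\eta^m=\theta^m$ for $m\ne1$. There are $s_0,\epsilon_0>0$ such that*
$$|p^*(S^\dagger(s),\eta)-p_\xi(s)|\ge c\epsilon\qquad\text{for }0\le s\le s_0,\ 0<\epsilon\le\epsilon_0.$$

**Proof of Lemma 7.** The marginal revenue of market 1 is $\lambda^1(p)(1+p\,\partial_p\log f)$. At $p=p_\xi(s)$, passing to $(S^\dagger(s),\eta)$ leaves $\lambda^1(p)$ and the other markets unchanged. It changes $\partial_p\log f$ by $\epsilon(\gamma_0+O(s+\epsilon))$. Total marginal revenue at this price thus moves from zero to at least $c\epsilon$ in absolute value. The claim follows because the second derivative of revenue is bounded. Q.E.D.

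**Proof of Theorem 1.**

*Part 1.* Choose $\omega'$ and $n$ with $I_n\le z$ and $V=\min\{L_n,|\theta-\eta|^{-2}\}\ge\mathcal M(\omega;z)/2$. Use the block $\{1,\dots,n\}$. If $\mathsf E_\omega Q\ge V$, apply Lemma 1 Part 1. Otherwise the exponent in Lemma 6 is bounded, and the two regrets sum to at least $cV$.

*Part 2.* Put $k=d+1$. The parameters $\epsilon,w=o(1)$ are chosen below.

**Step 1: A well-hidden taste.** The map $\eta^1\mapsto(\partial_s^iS^{\dagger,1}(0))_{i=2}^k$ vanishes at $\theta^1$. Its Jacobian there is invertible, by (3) and $\nu_k(\xi)>0$. Let $\eta^1$ be the nearby preimage of $(0,\dots,0,\epsilon)$, and keep the other tastes. Then $\eta^1=\theta^1+\epsilon v+O(\epsilon^2)$, where $v\ne0$ and $v\cdot\partial_s^iq_\xi^1(0)=0$ for $2\le i\le d$.

We check that Lemma 7 applies. Put $p_0=p_\xi(0)$ and
$$\chi(p)=v\cdot\big(\nabla\log f(p;\theta^1)-\nabla\log f(p_0;\theta^1)\big).$$
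Suppose $\chi'(p_0)=0$. The function $(x^1+sb^1)\chi(p_\xi(s))$ differs from $v\cdot q_\xi^1$ by an affine function, so its derivatives of orders $0,\dots,d$ all vanish at $0$. Since $\dot p_\xi(0)\ne0$, we get $\chi^{(i)}(p_0)=0$ for $1\le i\le d$. This contradicts regularity.

By (3) and the choice of $\eta^1$, we have $|\partial_s^2S^{\dagger,1}(s)|\le C\epsilon s^{k-2}$. Let $\ell$ be the affine function that agrees with $S^{\dagger,1}$ at $0$ and $w$. Its coefficients are within $C\epsilon$ of $(x^1,b^1)$. On $[0,w]$, the residual $\psi=S^{\dagger,1}-\ell$ satisfies
$$\psi(0)=\psi(w)=0,\qquad|\psi''|\le C\epsilon w^{k-2},\qquad|\psi|\le C\epsilon w^k.\tag{10}$$
Replacing $S^{\dagger,1}$ by $\ell$ moves the optimal price by $o(\epsilon)$. The gap $c\epsilon$ of Lemma 7 therefore persists on $[0,w]$.

**Step 2: The case $J<8$.** Take $n=\lceil T^{4k/(4k+1)}\rceil$, $w=n/T$ and $\epsilon=n^{-1/4}$. Compare $\omega_\xi$ with the trend that has tastes $\eta$ and market-1 size $\ell$. Both are $(k,\nu)$-revealing for small $\nu$, by continuity. We have $I_n\le Cn\epsilon^2w^{2k}\le C$ and $L_n\ge c\sqrt n$. As in Part 1, one of the two regrets is at least $c\sqrt n\ge c\,\mathcal R_k(T,J)$.

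**Step 3: A zigzag for $J\ge8$.** Let $N$ be the largest even integer not exceeding $\min\{J/4,T^{1/(4k+2)}\}$. Let $\Lambda$ be the largest power of two with $\Lambda^{4k+1}\le NT^{4k}/\log^{16}T$. Put $n=N\Lambda$, $w=\Lambda/T$ and $\epsilon=n^{-1/4}$. Since $k\ge2$,
$$n=o(T),\quad N=o(\sqrt n),\quad T^{3/4}=o(\Lambda),\quad\sqrt n\ge\frac{c\,\mathcal R_k(T,J)}{\log T},\quad\epsilon w^k\sqrt\Lambda\le\frac1{\log^4T}.\tag{11}$$

Let $u(t)=\mathrm{dist}(t,2\Lambda\mathbb Z)/T$ for $t\le n$, and $u(t)=(t-n)/T$ afterwards. Let $\omega^0$ have sizes $x+b\,u(t)$ and tastes $\theta$. Let $\omega^1$ be the same, except that its tastes are $\eta$ and market 1 has size $\ell(u(t))$. Each has $N$ change-points. By Step 1, their optimal prices satisfy
$$L=\sum_{t\le n}(p_t^0-p_t^1)^2\ge c\sqrt n.$$

**Step 4: Sparse random kinks.** Let $\Lambda_0$ be the power of two in $[T^{3/4},2T^{3/4})$. Let $\mathcal V$ be the family of dyadic intervals $V\subset[0,n]$ with $\Lambda_0<|V|\le\Lambda$. Let $h_V$ be the symmetric tent function on $V$, scaled so that $\sum_th_V(t)^2=1$. Tents of equal length are orthonormal, so
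$$\sum_Vh_Vh_V^\top\preceq(\log_2T)\,\mathrm{Id}.\tag{12}$$

Put $\delta=\min\{\underline s,1-\bar s\}$ and $\sigma=\delta/(3\log T)$. The function $\psi\circ u$ vanishes at the multiples of $\Lambda$ in $[0,n]$. Successive midpoint refinement writes its linear interpolant at the multiples of $\Lambda_0$ as $\sigma\sum_V\alpha_Vh_V$. By (10), the interpolation error is at most $C\epsilon T^{-1/2}$, and the term indexed by $V$ has height at most $C\epsilon w^k(|V|/\Lambda)^2$. With (11), this gives
$$|\alpha_V|\le C(|V|/\Lambda)^{5/2}/\log^3T.$$

Independently for each $V$, take the variables $A_V^0,A_V^1$ given by Lemma 8 for $\alpha_V$. Set $U^i=\sigma\sum_VA_V^ih_V$. There are $N2^j$ intervals of length $\Lambda2^{-j}$. The expected number of nonzero terms in $U^i$ is thus at most
$$\frac{CN}{\log T}\sum_{j\ge0}2^{-3j/2}=o(N).$$
We condition on there being at most $N$ nonzero terms, an event of probability $1-o(1)$.

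Add $U^i$ to the size of market 1 in $\omega^i$. The resulting instance has at most $4N\le J$ change-points, and (12) gives $\sum_t(U_t^i)^2\le CN$. With or without the conditioning, $U^i$ has height $O(\Lambda_0^{-1/2})$. Its slope in the variable $s=t/T$ is $O(T\Lambda_0^{-3/2})=O(T^{-1/8})$. For $s<\nu$, all states are therefore within $C\nu+o(1)$ of $(x,\pm b,\theta)$. So the instance belongs to $\Omega_J(k,\nu)$, and it is within $o(1)$ of $\omega_\xi$.

Let $P_0$ and $P_1$ be the laws of the first $n$ periods under these two random instances. Let $P_*$ be the law under $\omega^1$ with $\sigma\sum_V\alpha_Vh_V+U^0$ added to the size of market 1.

**Step 5: $P_*$ and $P_1$ are close.** Removing the conditioning changes each law by $o(1)$ in total variation. Next, add independent $\mathcal N(0,\sigma^2\log_2T)$ variables $W_t$ to the sizes of market 1, and clip the results to $[0,1]$.

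This also changes each law by $o(1)$. Indeed, $\mathbb P(\max_t|W_t|>\delta)\le2T^{-2}$. Adding $W_t\mathbf 1\{|W_t|\le\delta\}$ instead leaves the law exactly unchanged, because this variable is centered and independent of the past, and the sale probability is linear in the size.

By (12), $W$ has the law of $\sigma\sum_V\zeta_Vh_V+W'$, where the $\zeta_V$ are independent standard normals and $W'$ is an independent Gaussian vector. The two modified laws thus arise by applying one Markov kernel to $(\alpha_V+A_V^0+\zeta_V)_V$ and to $(A_V^1+\zeta_V)_V$. By Lemma 8, their distance is at most $|\mathcal V|T^{-2}$. Hence $\mathrm{TV}(P_*,P_1)=o(1)$.

**Step 6: Conclusion.** Suppose the regret is at most $\gamma\sqrt n$ on all instances of Step 4, where $\gamma\in(0,1)$. Put $Q^i=\sum_{t\le n}(p_t-p_t^i)^2$. Adding $U^i$ moves the optimal price by at most $C|U_t^i|$, so
$$\mathsf E_{P_i}Q^i\le C(\gamma\sqrt n+N).$$

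Given $U^0$, the mean sales under $P_0$ and $P_*$ at the price $p_t^0$ differ by at most $C\epsilon(T^{-1/2}+|U_t^0|)$, by (2) and the interpolation bound. Joint convexity of the divergence and (9) give
$$\mathrm{KL}(P_0\|P_*)\le C\epsilon^2(1+N+\mathsf E_{P_0}Q^0)\le C\gamma+o(1).$$
Pinsker's inequality and Step 5 yield $\mathrm{TV}(P_0,P_1)\le C\sqrt\gamma+o(1)$.

On the other hand, $Q^0+Q^1\ge L/2$. By Markov's inequality, both $P_0(Q^0\ge L/4)$ and $P_1(Q^0<L/4)$ are at most $C\gamma+o(1)$. So $\mathrm{TV}(P_0,P_1)\ge1-C\gamma-o(1)$. This is a contradiction for a small constant $\gamma$, and (11) completes Part 2.

*Part 3.* Take $v$ as in Lemma 7, and let $\eta^1=\theta^1+\epsilon v$.

For (a), let $\epsilon$ be a small constant. The first $s_0T$ periods contain at least $c\sqrt T$ disjoint blocks of length $\lceil\sqrt T\rceil$ that start after period 1. We may assume the regret on $\omega_\xi$ is at most $\sqrt T$. Then some block, starting at $\tau$, has $\mathsf EQ\le C$.

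From $\tau$ on, give market 1 the taste $\eta^1$, and multiply its size by the constant $f(p_\xi(\tau/T);\theta^1)/f(p_\xi(\tau/T);\eta^1)$. On the block, this size is within $CT^{-1/2}$ of $S^{\dagger,1}$. Thus $I=o(1)$ and $L\ge c\sqrt T$, and Lemma 6 applies.

For (b), take $\epsilon=T^{-1/4}$. Since $p_\xi$ is constant, $S^\dagger$ is affine. The rival $(S^\dagger,\eta)$ has $I_T=0$ and $L_T\ge c\sqrt T$. Argue as in Part 1. Q.E.D.

**Proof of Proposition 2.** Apply Lemma 7 with $\epsilon=R^{-1/2}$. Let the rival's sizes interpolate $S^\dagger$ linearly at the points $t/T$. By (3), its states are within $C\epsilon$ of those of the trend, so it lies in $\Omega_T(d+1,\nu)$. It has $I_T=0$ and $L_T\ge cT/R$. Since $\mathsf EQ\le CR$, Lemma 6 shows that the two regrets sum to at least $cT/R$. The claim follows for $R\le c\sqrt T$. Q.E.D.

## Appendix C: Proofs for §5

**Proof of Lemma 2.** In a test period $j$, the increment of $Z^{m,i}(\eta)$ is bounded and has conditional mean
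$$\frac{S_j^mf(\rho_0;\theta^m)}{K+1}\big(\phi_i(\theta^m)-\phi_i(\eta^m)\big).$$
The decision to test depends only on the past. Apply Azuma's inequality along the tests, with a union bound over $\eta$, $m$, $i$ and the number of tests. With probability at least $1-1/T$, every $Z_n^{m,i}(\eta)$ is within $C\sqrt{B_n\log T}$ of the sum of these means.

On this event, $\theta^\circ$ passes (4) when $\beta$ is large. For fixed $\eta$, $m$ and $i$, the means all have the same sign. So Assumption 1(b) shows that (4) implies (6).

Next, write $\lambda_t=\lambda_t(p_t)$. Let $\mu_t\in[0,1]^M$ be any prediction determined by the past and $p_t$. By Hoeffding's lemma, both processes
$$\exp\sum_{t<n}\Big(\pm2(X_t-\lambda_t)\cdot(\mu_t-\lambda_t)-\tfrac12|\mu_t-\lambda_t|^2\Big)$$
are supermartingales. Put
$$\mathrm{err}_n=\sum_{t<n}|\mu_t-\lambda_t|^2,\qquad\mathrm{exc}_n=\sum_{t<n}\big(|X_t-\mu_t|^2-|X_t-\lambda_t|^2\big).$$
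By Ville's inequality, with probability at least $1-2e^{-\Gamma}$,
$$\tfrac12\mathrm{err}_n-\Gamma\le\mathrm{exc}_n\le\tfrac32\mathrm{err}_n+\Gamma\qquad\text{for all }n.\tag{13}$$
Apply this to the predictions of every pair in $\hat{\mathcal S}\times\hat\Theta$, and to those of every forecaster, $\mu_t^m=\hat S_t^m(\eta)f(p_t;\eta^m)$. With $\Gamma=C\kappa$, the total failure probability is at most $1/T$. Let $\mathcal G$ be the intersection of the two good events.

Pair $\theta^\circ$ with a path of $\hat{\mathcal S}$ nearest to $S$. This pair has $\mathrm{err}_n\le C\kappa$, and so $\mathrm{exc}_n\le C\kappa$. Every pair has $\mathrm{exc}_n\ge-\Gamma$. Thus $\theta^\circ$ also passes (5) when $\beta$ is large.

For $\eta\in\mathcal H_n$, let $S'$ minimize $\mathrm{SSE}_n(\cdot,\eta)$. By (5), this pair has $\mathrm{exc}_n\le C\kappa$, and (13) gives the first bound in (7).

Squared loss on $[0,1]^M$ is $1/(2M)$-exp-concave. Exponential weights therefore incur a cumulative loss at most $2M\log|\hat{\mathcal S}|\le2M\kappa$ above that of $S'$ (Cesa-Bianchi and Lugosi 2006, §3.3). By (13), the forecaster for $\eta$ also has $\mathrm{err}_n\le C\kappa$. Its predictions are thus within total squared distance $C\kappa$ of those of $(S',\eta)$. Lemma 1 Part 3, with equal tastes, gives the second bound in (7). Q.E.D.

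**Proof of Lemma 3.** Apply (7) to $\theta^\circ$ and use Lemma 1 Part 3. This gives
$$\sum_{t\le T}(y_t(\theta^\circ)-p_t^\omega)^2\le C\kappa.$$
At the last earning period $t<n$, if there is one, we have $D_t\le B_t\le B_n$ and $\theta^\circ\in\mathcal H_t$. Hence
$$\sum_{\text{earning }j<n}(p_j-y_j(\theta^\circ))^2\le B_n+C.$$
Test periods contribute at most $CB_n$ to $Q_n$. Together, these bounds give $Q_n\le C(B_n+\kappa)$.

By Lemma 1 Part 2, (7) and (6),
$$I_{n-1}\le C\big(\kappa+|\eta-\theta|^2Q_n\big)\le C\big(\kappa+|\eta-\theta|^2(B_n+\kappa)\big)\le C_2\kappa.$$
Q.E.D.

**Proof of Lemma 4.** Write $\mathcal M=\mathcal M(\omega;C_2\kappa)$. Let $n_0\le T$ be the first period with $B_{n_0}>C_1\mathcal M\log T$. If there is no such period, the claim holds.

Let $n\ge n_0$ and $\eta\in\mathcal H_n$. By (6), $|\eta-\theta|^{-2}>\mathcal M$. Lemma 3 and Definition 1 then force $L_{n-1}\le\mathcal M$. With (7), we obtain
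$$\sum_{t\le n}(y_t(\eta)-p_t^\omega)^2\le G,\qquad\text{where }G=C(\mathcal M+\kappa).\tag{14}$$

Let $t(\eta)$ be the last period in which $\eta$ survives. List $\mathcal H_{n_0}$ in decreasing order of $t(\eta)$. The $i$th taste in this list has $|\mathcal H_t|\ge i$ for all $t\le t(\eta)$. By Jensen's inequality and (14),
$$\sum_{\text{earning }t\ge n_0}(p_t-p_t^\omega)^2\le\sum_{\eta\in\mathcal H_{n_0}}\sum_{t=n_0}^{t(\eta)}\frac{(y_t(\eta)-p_t^\omega)^2}{|\mathcal H_t|}\le G\sum_{i\le|\hat\Theta|}\frac1i\le CG\log T.$$
Also $B_{n_0}\le C_1\mathcal M\log T+1$, so Lemma 3 gives $Q_{n_0}\le CG\log T$. Combining these two bounds with (14) shows that $D_n\le CG\log T$ for all $n\ge n_0$. A test requires $B_n<D_n$, and the claim follows. Q.E.D.

**Proof of Lemma 5.** Fix a rival and $n$ with $I_n\le z$, and put $\epsilon=|\theta-\eta|$. Lemma 1 Part 3 gives $L_n\le C(z+n\epsilon^2)$. Hence
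$$\min\{L_n,\epsilon^{-2}\}\le C(z+Y),\qquad\text{where }Y=\min\{n\epsilon^2,\epsilon^{-2}\}.$$
Part 1 follows from $Y\le\sqrt n$.

For Part 2, we may assume $0<\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$, since otherwise $Y\le C$. Choose $m$ with $|\theta^m-\eta^m|\ge\epsilon/\sqrt M$. Let $w_0<\nu$ be a small constant, and put $n'=\min\{n,\lfloor w_0T\rfloor\}\ge cn$. The first $n'$ periods split into at most $2J+1$ runs on which both $S$ and $S'$ are affine.

Consider a run of $N\ge k+1$ periods starting at $t_0$, and put $w=N/T$. Let $\xi$ be the state at its start. By continuity, $\nu_k(\xi)\ge\nu$. On the run, $|\Delta_t^m(p_t^\omega)|\ge c|h((t-t_0)/T)|$, where
$$h(s)=S^{\dagger,m}(s)-S'^m(t_0/T+s).$$
Since $S'$ is affine on the run, (3) gives
$$h(s)=\sum_{i=0}^ka_is^i+O(\epsilon s^{k+1}),\qquad\max_{2\le i\le k}|a_i|\ge c\epsilon.$$

The Gram matrices $\big[\frac1N\sum_{j=0}^{N-1}(j/N)^{i+i'}\big]_{i,i'=0}^k$ are positive definite for $N\ge k+1$. They converge to the Hilbert matrix, so their eigenvalues are bounded below uniformly in $N$. The root mean square of $h$ on the run is therefore at least $c\epsilon w^k-C\epsilon w^{k+1}$. This is at least $c\epsilon w^k/2$ when $w_0$ is small.

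If $n'<(k+1)(4J+2)$, then $Y\le Cn\le C(J+1)$. Otherwise, the runs of length at least $n'/(4J+2)$ cover at least half of the $n'$ periods. Summing over them gives
$$z\ge I_n\ge c\,\epsilon^2n^{2k+1}/((J+1)T)^{2k}.$$
Finally,
$$Y^{4k+1}\le(n\epsilon^2)^{2k+1}(\epsilon^{-2})^{2k}=\epsilon^2n^{2k+1}\le Cz((J+1)T)^{2k}.$$
Q.E.D.

**Proof of Theorem 2.** By Lemma 1 Part 1, the regret is at most $C\,\mathsf EQ_{T+1}$. On $\mathcal G$, apply Lemmas 3 and 4. The complement of $\mathcal G$ contributes at most $C$. Q.E.D.

**Proof of Theorem 3.** A path in $\mathcal S_J$ is determined to within $C/T$ by its at most $J+1$ affine runs and their end values, rounded to a grid of mesh $1/T$. This gives complexity $C(J+1)\log T$. The profiles are also $\bar b$-Lipschitz, so $e^{CT^{1/3}}$ of them cover the class to within $T^{-1/3}$ in the supremum norm. This gives complexity $CT^{1/3}$. In both cases, the centers can be moved into $\mathcal S_J$ by doubling the radius. The stated $\kappa$ is therefore valid.

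Theorem 2 and Lemma 5 Part 1 give the bound $C\sqrt T\log T$. This also proves the second claim when $J+1\ge T^{1/(4k+2)}$. Otherwise, $J+1\le T^{1/10}$ and $\mathcal R_k(T,J)\ge T^{4/9}$. Lemma 5 Part 2 then gives $\mathcal M(\omega;C\kappa)+\kappa\le C\,\mathcal R_k(T,J)\log T$, and Theorem 2 applies. Q.E.D.

**Proof of Corollary 1.** Regular trends exist by Proposition 1. Part 1 thus follows from Theorem 1 Part 2 and Theorem 3.

In Part 2, the initial state has $\nu_k>0$. In case (a) this holds with $k=d+1$, and in case (b) it holds with some finite $k$ by Proposition 1. By continuity, the instance is $(k,\nu)$-revealing for some fixed $\nu$. For large $T$ it has at most $\lceil\log T\rceil$ change-points. Theorem 3 now gives regret $O(T^{2k/(4k+1)}\log^3T)$. Q.E.D.

## Appendix D: Auxiliary Result

**Lemma 8.** *Let $R=\lceil\log T\rceil$ and $|\alpha|\le1/(2R)$. There are random variables $A^0,A^1\in[-2,2]$ with $\mathbb P(A^i\ne0)\le4R^2|\alpha|$ such that, for an independent standard normal $\zeta$,*
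$$\mathrm{TV}(\alpha+A^0+\zeta,\ A^1+\zeta)\le T^{-2}.$$

**Proof of Lemma 8.** Let $l_j$, for $|j|\le R$, be the Lagrange weights at $\alpha$ for the nodes $j/R$. Thus $P(\alpha)=\sum_jl_jP(j/R)$ for every polynomial $P$ of degree at most $2R$. Put $y=R\alpha$. Then $l_0=\prod_{i=1}^R(1-y^2/i^2)>0$, and for $j\ne0$,
$$|l_j|=\frac{|y|\prod_{i=1}^R(i^2-y^2)}{|y-j|\,(R+j)!\,(R-j)!}\le2|y|.$$
Hence $\sum_{j\ne0}|l_j|\le4R^2|\alpha|$.

Let $Z=\sum_jl_j^+=1+\sum_jl_j^-$. Give $A^1$ mass $l_j^+/Z$ at $j/R$. Give $\alpha+A^0$ mass $1/Z$ at $\alpha$ and mass $l_j^-/Z$ at $j/R$. The bounds on $\mathbb P(A^i\ne0)$ follow. Moreover, $\alpha+A^0$ and $A^1$ lie in $[-1,1]$ and have equal moments up to order $2R$.

Let $\varphi$ be the standard normal density and $H_i$ the Hermite polynomials. We have $\varphi(x-a)=\varphi(x)\sum_iH_i(x)a^i/i!$ and $\int\varphi|H_i|\le\sqrt{i!}$. The terms with $i\le2R$ cancel between the two mixtures. The distance is therefore at most $\sum_{i>2R}(i!)^{-1/2}$, which is at most $T^{-2}$ for large $T$. Q.E.D.
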